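# The Power of Filtered Arguments: Deciding Termination of Typed Binary Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An argument filter specifies which arguments of a query are finite and ground. When logic programs are translated to term rewriting, the remaining arguments range over infinite terms. We determine for which data types their effect on termination can be decided. We consider binary programs typed over enumerations, Peano numbers, lists, and trees, with a filter on predicate arguments that satisfies the variable condition. The question is whether all queries described by the filter terminate, for all predicates. Any number of enumerations and of filtered-away numbers is allowed. If there is no further argument, or just one ground number, the problem is EXPSPACE-complete. If the only further argument is a list over a finite alphabet of at least two letters, ground or not, it is TOWER-complete. For every other choice of further arguments it is undecidable. In the decidable cases, every non-terminating program has a periodic infinite derivation, and every terminating program has derivations of at most linear length. All results hold both with and without occur check.

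## 1. Introduction

Termination of a logic program is usually studied for a class of queries. Schneider-Kamp, Giesl, Serebrenik, and Thiemann [2009], cited as [SGST] below, describe such classes by *argument filters*. The arguments kept by the filter, the *inputs*, are finite ground terms. The other arguments, the *outputs*, are arbitrary, and their translation to term rewriting instantiates them by possibly infinite terms. A *variable condition* on the filter ensures that inputs stay finite.

Their method does not delete the outputs at once, because outputs may be the reason for termination. It exploits them in an estimated dependency graph, and then compares only the inputs by well-founded orders. This suggests two questions:

(I) For which types of arguments can the effect of the outputs on termination be decided *exactly*?

(II) In these cases, for how many steps can the outputs delay a decrease of the input?

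We answer both for binary programs, i.e., programs with at most one body atom per clause. These correspond to the dependency pair problems $(\mathcal D,\varnothing,\pi)$ of [SGST].

### 1.1 Termination with Filtered Arguments

**Example 1.1.** Let the first argument be the only input of the following program.

$$\begin{aligned}
&\mathsf p(\mathsf s(N),X,Y) \;\text{:–}\; \mathsf p(N,\mathsf s(X),Y). &&(c_1)\\
&\mathsf p(N,X,X) \;\text{:–}\; \mathsf p(\mathsf s(N),\mathsf s(X),X). &&(c_2)
\end{aligned}$$

Clause $c_2$ increases the input. After it has been used, the second argument properly contains the third, and it continues to do so. With occur check, $c_2$ is therefore used at most once, and the program terminates. Without occur check, $c_2$ can be repeated forever with $X=\mathsf s(\mathsf s(\ldots))$.

Binary programs over numbers can simulate counter machines, so one might expect their termination to be undecidable. However, a filter also admits queries with unbound outputs, and an unbound number can be decremented forever. A terminating program must limit each such loop by other means. This turns out to be a strong restriction.

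Call a list over a finite alphabet of at least two letters a *word*. We allow any number of enumeration arguments and output numbers, and classify programs by their remaining arguments. For filters on predicate arguments that satisfy the variable condition, we prove the following.

| Remaining arguments of a predicate | Termination |
|---|---|
| none, or one input number | EXPSPACE-complete |
| one input word, or one output word | TOWER-complete |
| two or more arguments | undecidable |
| a tree, or a list whose elements are not from an enumeration | undecidable |

This answers (I). For (II), the delay is at most doubly exponential in the size of the program in the first row, and at most a tower of exponentials in the second. Both orders of growth are attained.

The border is delicate. One word together with output numbers is decidable in either mode of the word. But if the word is an output, then declaring a single number to be an input makes the problem undecidable.

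Lists whose elements are never inspected count as numbers. So the first row contains $\mathsf{append}$ with only its first argument as input [SGST, Example 1.4]. The program $\mathsf{ordered}$, which shows that non-rational terms are needed [SGST, Example 3.3], uses a list of numbers and belongs to the last row.

### 1.2 Earlier Decidability Results

Binary programs are Turing complete [Tärnlund 1977]. For a single binary clause, termination is decidable for ground queries [Schmidt-Schauß 1988] and linear queries [Devienne 1990], but not for an arbitrary given query [Devienne et al. 1993]. In general, non-termination need not come from a loop [Payet 2024]. Constant runtime of term rewrite systems is semi-decidable [Frohn and Giesl 2018].

The closest results concern machines started in arbitrary configurations. Hooper [1966] proved that the existence of an infinite computation is undecidable for Turing machines. Kari and Ollinger [2008] showed that uniform periodicity of counter machines is decidable. Dudenhefner [2022] gave certified decision procedures for uniform boundedness and uniform mortality of two-counter machines. Aubert et al. [2016] decide termination on all queries for clauses that act on a single stack.

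Uniform mortality of counter machines is a special case of our first row. Beyond it, we handle nondeterminism, copying, equality tests, and fresh variables, together with an input or a stack. We also obtain matching lower bounds and locate the border to undecidability.

Several techniques are borrowed. Our upper bound is an induction in the style of Rackoff [1978], with a measure that counts components, similar to one used by Leung [1991]. The lower bounds adapt the nested counting of Lipton [1976] and its non-elementary variants [Bouyer et al. 2008; Lazić and Totzke 2017]. The idea of guarding a loop by recursive restarts of a simulation is Hooper's. Restarting with a conserved budget is familiar from lossy counter machines [Mayr 2003].

### 1.3 Structure of the Paper

Section 2 introduces typed programs and their runs. Section 3 proves the upper bounds, Section 4 the matching lower bounds, and Section 5 the undecidability results. Section 6 assembles the classification and shows that its two main hypotheses are necessary. Section 7 concludes.

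## 2. Preliminaries on Typed Programs and Runs

Terms are finite or infinite trees. Derivations use the left-to-right selection rule. *Without occur check*, unification is that of rational terms, as in [SGST, Section 2.1]. *With occur check*, only finite terms are admitted. Unless stated otherwise, we fix either of these two semantics.

### 2.1 Types and Filters

**Definition 2.1 (Types).** The types are:

- the *enumerations*, i.e., finite non-empty sets of constants;
- $\mathit{nat}$, with constructors $\mathsf 0$ and $\mathsf s$;
- $\mathit{list}(\theta)$ for a type $\theta$, with constructors $[\,]$ and $[\cdot|\cdot]$;
- $\mathit{tree}(\theta)$ for a type $\theta$, with constructors $\mathsf{leaf}$ and $\mathsf{node}(l,e,r)$, where $e$ has type $\theta$.

The *number types* are $\mathit{nat}$ and $\mathit{list}(E)$ for enumerations with $|E|=1$. The *word types* are $\mathit{list}(E)$ for enumerations with $|E|\ge2$. All other list and tree types are *nested*.

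Each type has its own copy of the constructors. A program is *typed* if its predicate positions and clause variables have types that all clauses respect. The signature contains all constructors of the types used. Queries need not respect the types. Ground terms of a number type are identified with elements of $\mathbb N\cup\{\infty\}$.

**Definition 2.2 (Filter, Profile).** A *filter* $\pi$ declares each argument of each predicate to be an *input* or an *output*. A program *terminates* if every atomic query with finite ground inputs has only finite derivations. A binary program satisfies the *variable condition* if in every clause $H\text{ :– }B$, each variable in an input of $B$ occurs in an input of $H$.

Enumeration arguments and output numbers are *light*. All other arguments are *heavy*. A *profile* $\mathcal H$ is a finite multiset of heavy pairs (mode, type). The class $\mathcal C(\mathcal H)$ consists of the typed binary programs with a filter satisfying the variable condition, in which the heavy arguments of every predicate form a sub-multiset of $\mathcal H$.

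The size $|\mathcal P|$ of a program includes its filter and types. Facts do not affect termination of binary programs, so we discard them. The clauses $p(\vec s)\text{ :– }q(\vec t)$ give the set $\mathcal D_{\mathcal P}$ of dependency pairs $P_{in}(\vec s)\to Q_{in}(\vec t)$. Our variable condition is that of [SGST] for these pairs.

### 2.2 Runs

**Definition 2.3 (Run, Loop).** A *run* along the clauses $c_1,\dots,c_L$ is a sequence $A_0,\dots,A_L$ of well-typed ground atoms with finite inputs such that $A_{t-1}\text{ :– }A_t$ is an instance of $c_t$ for all $t$. With occur check, all $A_t$ must be finite. Infinite runs are defined in the same way.

The *origin* of a run consists of the predicate and the inputs of $A_0$. A non-empty clause sequence $\sigma$ is a *loop* if some origin has a run along $\sigma^j$ for every $j$.

**Lemma 2.4 (Connecting Runs and Derivations).** *Let $\mathcal P\in\mathcal C(\mathcal H)$.*

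(a) *$\mathcal P$ is non-terminating iff some origin has runs of every length.*

(b) *If $\sigma$ is a loop, then some query with finite ground inputs has an infinite derivation along $\sigma\sigma\sigma\cdots$.*

(c) *Without occur check, $\mathcal P$ is non-terminating iff it has an infinite run, iff there is an infinite $(\mathcal D_{\mathcal P},\varnothing,\pi)$-chain in the sense of* [SGST, Definition 4.3].

*Proof.* Fix a constant $z_\theta$ of each type $\theta$. Define a map $\rho_\theta$ on all terms as follows. If the root is a constructor of $\theta$, keep it and continue in the arguments according to their types. Otherwise return $z_\theta$. These maps preserve finiteness. Since the clauses are typed, they send clause instances to well-typed ground clause instances.

Given a derivation of length $L$, apply the composition of its unifiers and then $\rho$. The inputs stay finite by the variable condition. So we obtain a run of length $L$ whose origin depends only on the query.

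Conversely, by the lifting lemma, a run yields a derivation along the same clauses from the query that has the given inputs and distinct variables as outputs. This proves (b), and together with König's lemma it proves (a).

For (c), the space of well-typed ground atoms is compact in the usual metric on trees. Having a given origin and being an instance of a given clause are closed conditions. So runs of every length from one origin yield an infinite run. An infinite run is a chain, and $\rho$ maps an infinite chain to an infinite run. ∎

## 3. Bounding Runs with One Heavy Argument

We first treat the *number case*, where $\mathcal H$ is empty or one input number, and the *word case*, where $\mathcal H$ is one input word over an alphabet $E$. Output words are reduced to input words in Section 3.4.

### 3.1 A Normal Form

Identify all number types with $\mathit{nat}$. Instantiate the enumeration variables in all possible ways, and make the enumeration arguments part of the predicate names. We call the resulting predicates *states*. Their number $\nu$ is at most exponential in a polynomial of $|\mathcal P|$.

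Add dummy arguments, which are the constants $\mathsf 0$ or $[\,]$ in all clauses, so that every state has $k$ numbers $x(1),\dots,x(k)$ and one word $w$. The inputs are $x(1)$ and $w$. In the number case $w$ is a dummy, and in the word case $x(1)$ is a dummy. Put $K=k+1$.

For some $1\le d\le|\mathcal P|$, every number argument in a clause is $\mathsf s^a(X)$ or $\mathsf s^a(\mathsf 0)$ with $a\le d$. Every word argument is $uX$ or $u[\,]$ for a string $u\in E^*$ with $|u|\le d$. Numbers and words share no variables. So along a fixed clause sequence, the number part and the word part of a run can be chosen independently.

We write $x_t$ and $w_t$ for the values in $A_t$, and call $n_t=x_t(1)+|w_t|$ the *size* at time $t$. A clause is a *reset* if the inputs of its body are ground. In any other clause, the head and body inputs end in the same variable, by the variable condition. Hence

$$n_t\le n_{t-1}+d \text{ for every step,}\qquad n_t\le d\text{ if } c_t \text{ is a reset.}$$

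An interval $[a,b]$ of a run is *non-consuming* if $n_t\ge n_a$ for all $t\in[a,b]$. Its length is $b-a$.

**Lemma 3.1 (Non-Consuming Intervals).** *If $b-a\ge\ell(e+1)$ and $n_t\ge n_a-e$ for all $t\in[a,b]$, then $[a,b]$ contains a non-consuming interval of length $\ell$.*

*Proof.* Otherwise, every time up to $a+\ell e$ is followed within $\ell$ steps by a time of smaller size. Applying this $e+1$ times from $a$ gives a size below $n_a-e$. ∎

### 3.2 The Sharing Graph of a Run

Add a position $0$ with $x_t(0)=0$. For the next definition, regard the constant $\mathsf 0$ as a variable that also fills position $0$ of every head and body.

**Definition 3.2 (Sharing Graph, Rank).** Consider a run of length $L$. *Layer* $t$ consists of the nodes $(t,i)$ for $0\le i\le k$, with values $x_t(i)$. The number arguments of the head and body of $c_t$ correspond to layers $t-1$ and $t$. Step $t$ joins two of these nodes by an edge whenever their arguments contain the same variable. The two nodes may lie in the same layer.

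For $a<b$, the graph $\Gamma[a,b]$ has the layers $a,\dots,b$ and the edges of the steps $a+1,\dots,b$. A connected component is *spanning* if it meets both layer $a$ and layer $b$. The *rank* of $[a,b]$ is the number of spanning components. The rank of the run is that of $[0,L]$.

All nodes $(t,0)$ lie in one component, the *zero component*. So ranks lie between $1$ and $K$. We use three immediate facts.

- **(G1)** Adjacent nodes both have the value $\infty$, or they have finite values that differ by at most $d$.
- **(G2)** Adding the same natural number to all values in a component other than the zero component gives a run again.
- **(G3)** In the number case, the nodes $(t,1)$ before the first reset lie in one component, and all later ones lie in the zero component. In the word case, they all lie in the zero component.

In Example 1.1, a run along $c_2c_1^j$ has rank 3. The second and third arguments are connected, and their difference can be large. But they are connected only through the first step, so the part along $c_1^j$ has rank 4. The next two lemmas show that large differences always come with such an increase of the rank.

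**Lemma 3.3 (Monotonicity of the Rank).** *Let $a\le a'<b'\le b$. The rank of $[a',b']$ is at least that of $[a,b]$. If they are equal, then distinct spanning components of $\Gamma[a',b']$ lie in distinct components of $\Gamma[a,b]$.*

*Proof.* Take a path from layer $a$ to layer $b$. Consider its first node in layer $b'$ and the last node before that in layer $a'$. The part between them lies in $\Gamma[a',b']$. So every spanning component of $\Gamma[a,b]$ contains a spanning component of $\Gamma[a',b']$. If the ranks agree, then each contains exactly one, and there are no others. ∎

A time $t$ is *$m$-regular* if there are $a,b\in[0,L]$ with $t-m\le a<t<b\le t+m$ such that $[a,t]$ and $[t,b]$ have the same rank as $[0,L]$.

The components of $\Gamma[0,L]$ partition layer $t$, and hence the positions $0,\dots,k$, into *classes*. The *snapshot* at $t$ consists of:

- the state;
- this partition;
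- the set of positions with value $\infty$;
- the differences between finite values in the same class.

**Lemma 3.4 (Few Snapshots).** *The $m$-regular times of a run have at most $S(m)=\nu\,(8dK^2m)^K$ different snapshots.*

*Proof.* Let $t$ be $m$-regular, witnessed by $a$ and $b$. We show that nodes of layer $t$ that are connected in $\Gamma[0,L]$ are connected in $\Gamma[a,b]$.

Cut a connecting path at its visits to layer $t$. Each piece lies in $\Gamma[0,t]$ or in $\Gamma[t,L]$. Consider a piece in $\Gamma[t,L]$; the other case is symmetric. If it does not reach layer $b$, it lies in $\Gamma[t,b]$. If it does, then both its endpoints lie in spanning components of $\Gamma[t,b]$. These coincide by Lemma 3.3.

The graph $\Gamma[a,b]$ has at most $K(2m+1)$ nodes. By (G1), finite values in one class thus differ by at most $3dKm$. To describe a snapshot, we give the state and, for each position, the least position of its class together with either $\infty$ or the difference to that position. There are at most $K(6dKm+2)\le 8dK^2m$ choices per position. ∎

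**Lemma 3.5 (Pumping the Numbers).** *Let $t<t'$ have the same snapshot, let $x_t(1)\le x_{t'}(1)$, and let $\sigma=c_{t+1}\cdots c_{t'}$. For every $j$, the number part of a run along $\sigma^j$ can be chosen with initial input number $x_t(1)$. It uses only finite values if the given run does.*

*Proof.* Call a class *free* if it contains neither $0$ nor $1$. As the snapshots agree, $x_{t'}=x_t+\delta$ for an integer vector $\delta$ that is constant on classes and has $\delta(0)=0$ and $\delta(1)\ge0$. On classes with value $\infty$ we choose $\delta=0$. Let $D=\max_i|\delta(i)|$.

Call a vector $\varepsilon$ of natural numbers *$\mu$-safe* if it is constant on classes, $\varepsilon(0)=0$, and $\varepsilon\ge\mu$ on all free classes. Let $\varepsilon$ be $\mu$-safe with $\mu\ge D$. Raise each component of $\Gamma[0,L]$ that meets layer $t$ by the value of $\varepsilon$ on its class. Raise all other components by $\mu$. By (G2), we obtain a run along $\sigma$ from $x_t+\varepsilon$ to a vector $x_{t'}+\varepsilon'$.

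We claim that $\varepsilon'$ is $\mu$-safe. Either position $1$ is in the class of $0$ at both times, or at neither. In the second case, (G3) shows that $(t,1)$ and $(t',1)$ lie in the same component. So in both cases, a free class at time $t'$ lies neither in the component of $(t,0)$ nor in that of $(t,1)$. It has therefore been raised by at least $\mu$.

The run thus ends in $x_t+(\delta+\varepsilon')$, and $\delta+\varepsilon'$ is $(\mu-D)$-safe. Starting with $\varepsilon=jD$ on the free classes and $\varepsilon=0$ elsewhere, we can repeat the construction $j$ times. ∎

### 3.3 Loops and Linear Bounds

Let $W(y)=y$ in the number case and $W(y)=(|E|+1)^y$ in the word case. For $\ell\ge1$ define

$$\begin{aligned}
m&=\ell(d\ell+1), & g&=d(\ell+m+2), & \kappa&=S(m)\,W(d\ell+d),\\
G&=(\kappa+2)g, & m'&=\ell(G+1), & \Phi(\ell)&=2m'+S(m')\,W(G+d).
\end{aligned}$$

**Lemma 3.6 (Induction on the Rank).** *Suppose that $\mathcal P$ has no loop, and that all non-consuming runs of rank greater than $r$ are shorter than $\ell$. Then all non-consuming runs of rank at least $r$ are shorter than $\Phi(\ell)$.*

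*Proof.* Take a non-consuming run of rank at least $r$ and length $L\ge\ell$. Its rank is then exactly $r$. Its non-consuming intervals of length $\ell$ have rank at most $r$. So Lemmas 3.1 and 3.3 give:

$(*)$ If $b-a\ge\ell(e+1)$ and $n_t\ge n_a-e$ on $[a,b]$, then $[a,b]$ has rank $r$.

*Step 1: the size never exceeds $n_0+G$.* Assume that $n_{t^*}>n_0+G$. For $1\le j\le\kappa+2$, let $\tau_j$ be the last time before $t^*$ with size at most $n_0+jg$. Then $[\tau_j,t^*]$ is non-consuming, and

$$n_0+jg-d<n_{\tau_j}\le n_0+jg .$$

Hence $n_{\tau_{j+1}}-n_{\tau_j}>d(\ell+m+1)$, and so $\tau_{j+1}-\tau_j>\ell+m$.

For $j\le\kappa+1$ put $t_j=\tau_j+\ell$. We have

$$n_{\tau_j}\le n_{t_j}\le n_{\tau_j}+d\ell<n_{\tau_{j+1}} .$$

So the sizes $n_{t_j}$ increase with $j$, and on $[t_j,t^*]$ the size is at least $n_{t_j}-d\ell$. By $(*)$ with $e=0$ and $e=d\ell$, the intervals $[\tau_j,t_j]$ and $[t_j,t_j+m]$ have rank $r$. Thus $t_j$ is $m$-regular.

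By Lemma 3.4, two of these $\kappa+1$ times, say $t<t'$, have the same snapshot and, in the word case, the same first $d\ell+d$ letters of the word. These letters exist, since all sizes on $[\tau_1,t^*]$ exceed $g-d\ge d\ell+d$. Let $\sigma=c_{t+1}\cdots c_{t'}$. In the number case, $\sigma$ is a loop by Lemma 3.5.

In the word case, write $w_t=uv$ with $|u|=d\ell+d$. On $[t,t']$ the size exceeds $d$, so $\sigma$ contains no reset. The size is also at least $|v|+d$, so no step inspects or changes $v$. Hence there is a string $u'$ such that $\sigma$ transforms $uz$ into $u'z$ for every $z$. Now $w_{t'}=u'v$ is longer than $w_t$ and begins with $u$, so $u'=uy$ for some $y$. Thus $\sigma^j$ transforms $uv$ into $uy^jv$. Together with Lemma 3.5, this shows that $\sigma$ is a loop.

Both cases contradict our hypothesis.

*Step 2: the run is short.* All sizes now lie between $n_0$ and $n_0+G$. By $(*)$ with $e=G$, every interval of length $m'$ has rank $r$. So all times in $[m',L-m']$ are $m'$-regular.

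At most $W(G+d)$ different inputs occur in the run. This is clear for numbers, and for words if $n_0\le d$. If $n_0>d$, then there is no reset and the last $n_0-d$ letters never change, which gives the same bound.

If $L\ge\Phi(\ell)$, then two $m'$-regular times have the same snapshot and the same input. By Lemma 3.5, the clauses between them form a loop. Hence $L<\Phi(\ell)$. ∎

We can now answer Question (II). Let $\mathrm{tow}(n)$ denote a tower of $n$ twos.

**Theorem 3.7 (Loop or Linear Bound).** *In the number case and the word case, let $B=\Phi^K(1)$. The following are equivalent.*

1. *$\mathcal P$ terminates.*
2. *$\mathcal P$ has no loop.*
3. *There is no non-consuming run of length $B$.*
4. *Every run with initial size $n$ is shorter than $B(n+1)$.*
5. *Every run of length $dB^2$ ends with a smaller size than it starts with.*

*Moreover, $B\le 2^{2^{\mathrm{poly}(|\mathcal P|)}}$ in the number case and $B\le\mathrm{tow}(O(|\mathcal P|))$ in the word case.*

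*Proof.* Lemma 2.4 shows that (1) implies (2), and that each of (4) and (5) implies (1). No run has rank greater than $K$. So applying Lemma 3.6 for $r=K,\dots,1$, starting with $\ell=1$, shows that (2) implies (3). Lemma 3.1 with $e=n$ shows that (3) implies (4).

Assume (3) and take a run of length $L=dB^2$. By Lemma 3.1 with $e=dB-1$, the minimal size in the run is at most $n_0-dB$. Let it be attained at time $\tau$. Then $[\tau,L]$ is non-consuming, so $L-\tau<B$ and $n_L<n_\tau+dB\le n_0$. This proves (5).

In the number case, $\Phi(\ell)\le(2\nu dK\ell)^{O(K^2)}$, and therefore

$$B\le(2\nu dK)^{K^{O(K)}}.$$

In the word case, $\Phi(\ell)$ is at most doubly exponential in a polynomial of $|\mathcal P|$ and $\ell$. Since $K=O(|\mathcal P|)$, both estimates follow. ∎

### 3.4 The Decision Procedure

**Lemma 3.8 (Output Words).** *Let $\mathcal H$ be one output word. From $\mathcal P\in\mathcal C(\mathcal H)$ one can compute in exponential time a program $\mathcal P'$ in the word case, with the same $k,d,E$ and twice as many states, such that the following holds. If $\mathcal P'$ has a loop, then so has $\mathcal P$. Otherwise, all runs of $\mathcal P$ are shorter than the bound $B$ of $\mathcal P'$.*

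*Proof.* Instantiate the enumeration variables and add dummies as before. Replace the output word by an input word $w$ and a flag. The pair $(w,\mathsf{closed})$ represents the set $\{w\}$. The pair $(w,\mathsf{open})$ represents all words with prefix $w$, or all such finite words if the occur check is used.

The image of a represented set under the word part of a clause is empty or again represented. It is computed by the following rules, where $f$ ranges over the flags.

- A head $uX$ accepts $(uw',f)$, and then $X$ ranges over $(w',f)$. It also accepts $(u',\mathsf{open})$ for each proper prefix $u'$ of $u$, and then $X$ ranges over $([\,],\mathsf{open})$.
- A head $u[\,]$ accepts $(u,\mathsf{closed})$, and $(u',\mathsf{open})$ for each prefix $u'$ of $u$.
- A body $vX$, where $X$ is the variable of the head and ranges over $(w',f)$, yields $(vw',f)$. A body $vY$ with a fresh variable yields $(v,\mathsf{open})$. A body $v[\,]$ yields $(v,\mathsf{closed})$.

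So each clause becomes finitely many clauses that satisfy the variable condition. They form $\mathcal P'$.

A run of $\mathcal P'$ of finite length yields a run of $\mathcal P$ along the corresponding clauses: choose a word in the last set and then choose preimages. So loops carry over. Conversely, a run of $\mathcal P$ yields a run of $\mathcal P'$ of the same length that starts in $([\,],\mathsf{open})$, i.e., with size $0$. Now apply Theorem 3.7. ∎

**Theorem 3.9 (Upper Bounds).** *Termination for $\mathcal C(\mathcal H)$ is in EXPSPACE if $\mathcal H$ is empty or one input number. In these cases it is decidable in polynomial time for each fixed bound on the arities. It is in TOWER if $\mathcal H$ is one input word or one output word.*

*Proof.* By Lemma 3.8, it suffices to check condition (3) of Theorem 3.7. We show that if a non-consuming run of length $B$ exists, then there is one with small values.

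Lower each component that has finite values, other than the zero component, until one of its clause variables is $0$. By (G1), all finite values are then at most $dK(B+1)$. By (G3), the input numbers before the first reset are lowered by a common amount and the later ones are unchanged. So the run stays non-consuming.

In the word case with $n_0>d$, the last $n_0-d$ letters are never inspected and can be deleted. All words then have length at most $d(B+1)$.

Such a run can be guessed step by step, storing only the current atom, $n_0$, and a step counter. In the number case this takes exponential space, and Savitch's theorem applies. For bounded arity, $K$ is constant and $\nu$ and $B$ are polynomial, so the search space has polynomial size. In the word case, the space is polynomial in $B$ and the size of the normal form. ∎

## 4. Lower Bounds

We describe programs by flowcharts. Each control point is a predicate. The registers are output numbers, and finite data are held in enumeration arguments. Each of the following commands is expressed by binary clauses without fresh variables:

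- assigning $0$ to a register or copying a register;
- incrementing, decrementing, or testing for zero;
- pushing or popping a letter of a word.

A run *fails* when no clause applies.

A run may start at *any* control point with *any* values. The value $\infty$ is positive and is unchanged by incrementing and decrementing. By Lemma 2.4, a flowchart without infinite runs over possibly infinite terms terminates in both semantics. A flowchart with an infinite run of finite atoms terminates in neither.

Let $M$ be a deterministic counter machine. Its initial configuration $C_0$ has all counters zero and is not halting. The command `step` performs one step of $M$ on a stored configuration $C$, and it fails if $C$ is halting.

Given $M$ and $n$ in unary, it is EXPSPACE-hard to decide whether $M$ halts within $2^{2^n}$ steps. This follows from the simulation of Turing machines by counter machines [Fischer et al. 1968]. With the bound $\mathrm{tow}(n)$, the problem is TOWER-hard [Schmitz 2016].

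Let $N_0=2$. We construct procedures $\mathit{sub}_i$ that subtract $N_i$ from a register $T_i$, stopping at zero. Each $\mathit{sub}_i$ has its own registers and an enumeration argument for its return address. The test $\mathit{less}_i(Y)$ sets $T_i:=Y+1$, calls $\mathit{sub}_i$, and checks whether $T_i=0$. So it decides whether $Y<N_i$.

The procedure $\mathit{sub}_0$ decrements twice. For $N_{i+1}=N_i^2$, we define $\mathit{sub}_{i+1}$ as follows, where $T=T_{i+1}$ and `∸` is truncated subtraction.

```
      Y := 0
      while less_i(Y) do
          Z := 0
          while less_i(Z) do { T := T ∸ 1; Z := Z + 1 }
          Y := Y + 1
      return
```

If a word with two letters $0,1$ is available, we can instead achieve $N_{i+1}=2^{N_i}$.

```
      Y := 0
down: if less_i(Y) then { push 0; Y := Y + 1; goto down }
      T := T ∸ 1
up:   if Y = 0 then return
      Y := Y − 1
      if not less_i(Y) then fail
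      pop b
      if b = 1 then goto up
      push 1; Y := Y + 1; goto down
```

**Lemma 4.1 (Counting from Arbitrary Configurations).** *In both versions:*

(a) *Started at its entry, $\mathit{sub}_i$ subtracts $N_i$ from $T_i$ and returns after at least $N_i$ steps. It leaves the word and all registers not belonging to $\mathit{sub}_0,\dots,\mathit{sub}_i$ unchanged.*

(b) *A run started anywhere in $\mathit{sub}_0,\dots,\mathit{sub}_i$, with any values, fails or returns from $\mathit{sub}_i$ after finitely many steps.*

*Proof.* We use induction on $i$. The case $i=0$ is clear. For (a), the first version executes its inner body $N_i^2$ times. The second traverses the complete binary tree of depth $N_i$, keeping the current path on top of the word, and decrements $T$ once at every leaf.

For (b), the induction hypothesis lets us assume that the run has reached the code of $\mathit{sub}_{i+1}$. From then on, every call of $\mathit{sub}_i$ starts at its entry. So all newly started tests $\mathit{less}_i$ end and are correct. In particular, they are false on $\infty$. In the first version, both loops therefore end.

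In the second version, the run ends or reaches one of the labels. If $Y>N_i$ there, it fails at the next pass through `up`. If $Y\le N_i$, the top $Y$ letters describe a node of the tree, and the run continues the depth-first traversal from that node. If letters are missing or differ from $0$ and $1$, it can only fail earlier. ∎

**Theorem 4.2 (Hardness).** *Termination is EXPSPACE-hard for $\mathcal C(\varnothing)$. It is TOWER-hard for $\mathcal C(\mathcal H)$ if $\mathcal H$ is one input word or one output word. These classes contain terminating programs of size polynomial in $n$ that have runs with initial size $0$ and length at least $2^{2^n}$ and $\mathrm{tow}(n)$, respectively.*

*Proof.* Add the following main program to $\mathit{sub}_0,\dots,\mathit{sub}_n$.

```
start: J := 0; C := C_0
next:  if not less_n(J) then fail
       J := J + 1; step
       if C is halting then goto start else goto next
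```

The program has polynomial size. The variable condition holds for either mode of the word.

If $M$ halts within $N_n$ steps, there is an infinite run of finite atoms. Suppose it does not. By Lemma 4.1, every run fails or enters the main program. As $J$ increases, it then fails or reaches `start`. From `start` it fails. So the program terminates iff $M$ does not halt within $N_n$ steps.

Both complexity classes are closed under complement, which gives the hardness claims. For the last claim, take a machine that never halts and use Lemma 4.1(a). ∎

## 5. Undecidable Profiles

Now let $M$ be a two-counter machine, whose halting problem is undecidable [Minsky 1967]. Two of our reductions use the following recursive program.

```
visit: R := I; I := 0; C := C_0
       while R > 0 do { call visit; step; I := I + 1; R := R − 1 }
       while I > 0 do { I := I − 1; R := R + 1; call visit }
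       I := R; return

main:  I := 0
       repeat forever { R := 1; C := C_0; call visit; I := I + 1 }
```

A call pushes a frame containing $R-1$, $C$, and the call site. A return pops a frame and restores $R$ and $C$. In particular, $R\ge1$ after every return. The register $I$ is not saved.

We must cope with an infinite initial stack, from which the program might return forever. The second loop of `visit` prevents this.

**Lemma 5.1 (Recursive Simulation).** *If $M$ does not halt, the run from* `main` *with an empty stack is infinite and uses only finite data. If $M$ halts, there is no infinite run from any control point, with any values in $\mathbb N\cup\{\infty\}$ and any finite or infinite stack.*

*Proof.* Call an execution of `visit` *proper* if it starts at the entry. Consider one with $I=j<\infty$. By induction on $j$, unless it fails, it makes calls with $I=0,\dots,j-1$ and then with $I=j-1,\dots,0$. It simulates $j$ steps of $M$ from $C_0$ and returns with $I=j$. This proves the first claim.

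Let $M$ halt after $h$ steps. A proper execution with $I\le h$ returns. One with $I>h$, including $I=\infty$, fails in iteration $h+1$ of its first loop.

Now start anywhere. All calls made by the current activation are proper. In the first loop of `visit`, and in `main`, the register $I$ increases from call to call, so there are only finitely many iterations. The second loop of `visit` either fails at its next call or counts down a finite $I$. Hence every activation fails or returns after finitely many steps, and an activation of `main` fails.

An infinite run must therefore resume infinitely many activations of `visit` from frames of the initial stack. Suppose one is resumed with $I=j$. Then $R\ge1$, and the loops preserve $I+R$. So if this activation returns, it does so with $I\ge j+1$.

Eventually an activation is thus resumed with $I\ge h+2$. Whichever loop it is in, it cannot return before making a proper call with $I\ge h+1$. That call fails. ∎

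**Theorem 5.2 (Undecidability).** *Termination for $\mathcal C(\mathcal H)$ is undecidable if $\mathcal H$ contains a nested type or has at least two elements.*

*Proof.* There are four cases. An input number or word can serve as a counter, where for a word we use one fixed letter.

*Case 1: a nested type $\Theta$, in either mode.* If $\Theta=\mathit{list}(\theta)$, then $\theta$ is not an enumeration, and we store sequences of terms of type $\theta$ as lists. If $\Theta$ is a tree type, let $\theta=\Theta$ and use $\mathsf{node}(x,e,y)$, with a fixed constant $e$, as the list constructor $[x|y]$.

The type $\theta$ has a constant and a successor context, namely $\mathsf s(\cdot)$, $[e'|\cdot]$, or $\mathsf{node}(\cdot,e',\mathsf{leaf})$ for a suitable constant $e'$. So it can represent numbers.

Store the registers of the recursive program, followed by its stack, in one argument of type $\Theta$. Finite data in frames are coded by fixed numerals. Every command, including call and return, is expressed by clauses without fresh variables. The variable condition holds in either mode.

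Decode an arbitrary ground term of type $\theta$ as its number of leading successor contexts, and a term of type $\Theta$ as the longest sequence it begins with. This maps runs of the logic program to runs of the recursive program. By Lemma 5.1, the logic program terminates iff $M$ halts.

*Case 2: an input and an output word.* Keep the registers in output numbers. Store the frames in the word, writing a number $j$ as $1^j0$. Frames are written and read by loops that transfer one letter at a time.

These loops must themselves terminate, so we use the input as a supply $F$ of fuel. Each transferred letter decrements $F$, and the run fails if $F$ is empty. Each entry to `visit` adds a constant $c$ to $F$. The variable condition holds.

Let $M$ halt. Since $F$ is always finite, every transfer ends or fails. After completing its first transfer, if it starts within one, an infinite run would thus give an infinite run of the recursive program, with the stack decoded from the word. This contradicts Lemma 5.1.

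Let $M$ not halt. We show that a suitable finite supply never runs out. A proper execution with $I=j\ge1$ makes $2j$ calls, and the numbers in their frames are $O(j)$. So for a constant $a\ge1$ computable from $M$, writing and reading one such frame costs at most $aj$. A frame of `main` costs at most $a$.

Choose $c=4a$. The net gain $\gamma(j)$ of a proper execution with $I=j$ satisfies

$$\gamma(j)\ \ge\ c+2\sum_{i<j}\gamma(i)-2aj^2 .$$

Since $j^2\le2(2^j-1)$, induction gives $\gamma(j)\ge c\,2^j$.

In particular, completed calls never lose fuel. So during the execution, $F$ falls at most $2aj^3$ below its value at the entry. This follows by induction from $2aj^2+2a(j-1)^3\le2aj^3$.

Before its call with $I=j$, `main` has gained at least $3a(2^j-1)$. An initial supply of

$$\max_j\bigl(2aj^3+a-3a(2^j-1)\bigr)<\infty$$

therefore yields an infinite run of finite atoms. Again the program terminates iff $M$ halts.

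*Case 3: two inputs $X$ and $Y$ of number or word types.* Use the following program, where decrementing zero fails.

```
refill: while Y > 0 do { Y := Y − 1; X := X + 1 }
        C := C_0
next:   X := X − 1; Y := Y + 1; step
        if C is halting then goto refill else goto next
```

If $M$ halts after $h$ steps, there is an infinite run with $X+Y=h$. Suppose $M$ does not halt. Both loops end, because the inputs are finite. After a pass through `refill`, the second loop can only end by failing. So the program terminates iff $M$ does not halt.

*Case 4: two output words.* It is undecidable whether a Turing machine has a configuration, with arbitrary infinite tape contents, from which it never halts [Hooper 1966]. By compactness, such a configuration exists iff there are computations of every length.

Store the two halves of the tape in the two words, coding tape symbols by blocks of equal length. Each transition is expressed by finitely many binary clauses. A computation of length $L$ gives a run of length $L$ over finite words. Conversely, a run gives a computation of the same length: decode each word up to its first invalid block and pad it with blanks. Lemma 2.4(a) completes the reduction. ∎

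## 6. Classification and Discussion

### 6.1 The Classification

Theorems 3.9, 4.2, and 5.2 cover all profiles and answer Question (I). The final claim below follows from Theorem 3.7 and Lemmas 2.4 and 3.8.

**Theorem 6.1 (Classification).** *Let $\mathcal H$ be a profile. Both with and without occur check, termination for $\mathcal C(\mathcal H)$ is*

(a) *EXPSPACE-complete if $\mathcal H$ is empty or consists of one input number;*

(b) *TOWER-complete if $\mathcal H$ consists of one input word or one output word;*

(c) *undecidable otherwise.*

*In cases* (a) *and* (b), *every non-terminating program has a loop. For every terminating program in these cases, the length of derivations is bounded by a linear function of the size of the input.*

By Lemma 2.4(c), the same classification holds for finiteness of the dependency pair problems $(\mathcal D_{\mathcal P},\varnothing,\pi)$.

In the decidable cases, the size of the input is thus always an adequate termination measure, provided that one looks at sufficiently many steps at once. Theorem 4.2 shows that this number of steps can be doubly exponential in case (a) and non-elementary in case (b).

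### 6.2 Limitations

In [SGST], the variable condition is needed for soundness, and it is a source of incompleteness. Here it is also what makes the problem decidable. The restriction to binary clauses is equally necessary.

**Theorem 6.2 (Necessity of the Hypotheses).** *In both semantics, termination is undecidable*

(a) *for typed binary programs with one input number and otherwise light arguments, if the variable condition is not required;*

(b) *for typed programs with only light arguments, if clauses may have two body atoms.*

*Proof.* Let $C\to C'$ range over the instructions of a two-counter machine $M$, written as pairs of argument patterns.

For (a), let the first arguments be the inputs of

$$\mathsf{start}(N)\text{ :– }\mathsf{sim}(Y,C_0).\qquad \mathsf{sim}(\mathsf s(Y),C)\text{ :– }\mathsf{sim}(Y,C').$$

All admissible queries for $\mathsf{sim}$ terminate. Those for $\mathsf{start}$ terminate iff $M$ halts.

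For (b), let all arguments be outputs of

$$\begin{aligned}
&\mathsf{ok}(N)\text{ :– }\mathsf{sim}(\mathsf 0,N,C_0).\\
&\mathsf{sim}(I,\mathsf 0,Q,X_1,X_2).\\
&\mathsf{sim}(I,\mathsf s(R),C)\text{ :– }\mathsf{ok}(I),\ \mathsf{sim}(\mathsf s(I),R,C').
\end{aligned}$$

If $M$ does not halt, then $\mathsf{ok}(\mathsf s^j(\mathsf 0))$ succeeds for every $j$, using at least $j$ steps. So the query $\mathsf{ok}(N)$ does not terminate.

Let $M$ halt after $h$ steps. By [SGST, Theorem 3.7], it suffices to show that the translated rewrite system terminates on calls with arbitrary, possibly infinite, constructor arguments. This system has no extra variables and evaluates clause bodies from left to right by matching.

A call $\mathsf{ok}(t)$ directly makes at most $h$ further calls $\mathsf{ok}(\mathsf s^i(\mathsf 0))$, and $i<j$ if $t=\mathsf s^j(\mathsf 0)$. So all calls of $\mathsf{ok}$ terminate. They succeed only for $t=\mathsf s^j(\mathsf 0)$ with $j\le h$. A call of $\mathsf{sim}$ recurses only after $\mathsf{ok}$ has succeeded on its first argument, and it then increments that argument. Hence it recurses at most $h+1$ times. ∎

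As in [SGST], the filter describes queries for *all* predicates. If only a single entry query is considered, output numbers already give the halting problem.

The classification concerns the types of Definition 2.1 and filters on predicate arguments. We have not classified arbitrary many-sorted signatures or filters that also remove arguments of function symbols. Our hardness proofs use light arguments freely, so restricting their number may give further decidable classes. We have not implemented the decision procedure.

## 7. Conclusion

We determined when the possibly infinite arguments admitted by an argument filter can be analyzed exactly, for typed binary programs that satisfy the variable condition. Arbitrarily many output numbers can be combined with one input number or with one word. Any further heavy argument, and any nested type, makes termination undecidable.

The decidable cases rest on one observation: two connected numbers can drift far apart only along a stretch of the run that has higher rank. As a result, every program in these classes either has a loop or decreases its input within a computable number of steps.

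## References

Aubert, C., Bagnol, M., and Seiller, T. 2016. Unary resolution: Characterizing Ptime. In *FoSSaCS 2016*.

Bouyer, P., Markey, N., Ouaknine, J., Schnoebelen, P., and Worrell, J. 2008. On termination for faulty channel machines. In *STACS 2008*. arXiv:0802.2839.

Devienne, P. 1990. Weighted graphs: A tool for studying the halting problem and time complexity in term rewriting systems and logic programming. *Theoretical Computer Science* 75.

Devienne, P., Lebègue, P., and Routier, J.-C. 1993. Halting problem of one binary Horn clause is undecidable. In *STACS 1993*.

Dudenhefner, A. 2022. Certified decision procedures for two-counter machines. In *FSCD 2022*. LIPIcs 228, 16:1–16:18.

Fischer, P. C., Meyer, A. R., and Rosenberg, A. L. 1968. Counter machines and counter languages. *Mathematical Systems Theory* 2.

Frohn, F. and Giesl, J. 2018. Constant runtime complexity of term rewriting is semi-decidable. *Information Processing Letters* 139.

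Hooper, P. K. 1966. The undecidability of the Turing machine immortality problem. *Journal of Symbolic Logic* 31.

Kari, J. and Ollinger, N. 2008. Periodicity and immortality in reversible computing. In *MFCS 2008*.

Lazić, R. and Totzke, P. 2017. What makes Petri nets harder to verify: Stack or data? In *Concurrency, Security, and Puzzles*. Springer.

Leung, H. 1991. Limitedness theorem on finite automata with distance functions: An algebraic proof. *Theoretical Computer Science* 81.

Lipton, R. J. 1976. The reachability problem requires exponential space. Technical report, Yale University.

Mayr, R. 2003. Undecidable problems in unreliable computations. *Theoretical Computer Science* 297.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Payet, É. 2024. Non-termination in term rewriting and logic programming. *Journal of Automated Reasoning* 68. arXiv:2312.13949.

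Rackoff, C. 1978. The covering and boundedness problems for vector addition systems. *Theoretical Computer Science* 6.

Schmidt-Schauß, M. 1988. Implication of clauses is undecidable. *Theoretical Computer Science* 59.

Schmitz, S. 2016. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8.

[SGST] Schneider-Kamp, P., Giesl, J., Serebrenik, A., and Thiemann, R. 2009. Automated termination proofs for logic programs by term rewriting. *ACM Transactions on Computational Logic* 11. arXiv:0803.0014.

Tärnlund, S.-Å. 1977. Horn clause computability. *BIT* 17.
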